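# Nonparametric Regression with Arbitrarily Selected Covariates: Identification without Completeness and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression of an outcome $Y$ on covariates $X^*$ that are missing not at random, given an instrument $W$ excluded from selection. Breunig and Haan (2021) identify the regression function under partial completeness. Their primitive conditions are independence of $Y$ and $X^*$ given $W$ and a separable selection probability. We replace partial completeness by a necessary and sufficient condition and show that separability is superfluous. Conditional independence on part of the range of $W$, with common support, identifies the regression function, even if $W$ is binary. Under conditional independence on the whole range, we determine the minimax rate for an arbitrary measurable selection probability, which may vanish on a set of positive measure. Let the regression function have smoothness $\alpha$ in dimension $d_x$, and let the density of $(Y,W)$ have smoothness $\beta$ in dimension $d$. The complete-data pointwise rate is then attainable if and only if $\beta/d\ge\alpha/(2\alpha+d_x)$. We also show that completeness alone guarantees no rate of convergence.

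*Keywords:* missing not at random, shadow variable, partial completeness, series estimation, minimax rate.

## 1 Introduction

Survey respondents often withhold a covariate such as income. Their decision may depend both on the withheld value and on the outcome under study, and a regression on the complete cases is then biased. The usual remedy is an instrument that is related to the covariate but excluded from selection. In nonparametric models this remedy typically needs a completeness assumption and leads to an ill-posed integral equation.

Breunig and Haan (2021), henceforth BH, proposed a way around both difficulties for the function $g(x)=\mathbb E[Y|X^*=x]$. Their Theorem 2.2 identifies $g$ under *partial completeness*. Their Proposition 2.1 supports this condition by two primitive ones: $Y$ and $X^*$ are independent given the instrument $W$, and the selection probability $\varphi(y,x)$ is multiplicative or generalized additive. Their Theorem 3.1 states that $g$ can be estimated at the complete-data rate if $\varphi$ is smooth and bounded away from zero.

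We first improve the identification theorem. We characterize the identified set of $g$, which gives a necessary and sufficient condition with the theorem of BH as a special case. We then show that no functional form restriction on $\varphi$ is needed, and that conditional independence has to hold only for some values of the instrument. If it holds for all values, $\varphi$ need not even be positive.

Second, under the conditional independence assumed by BH, we construct a series estimator whose root mean squared error is of order

$$\epsilon_n=\max\Big\{n^{-\frac{1}{2+d_x/\alpha}},\ n^{-\frac{2}{2+d_x/\alpha+d/\beta}}\Big\}.\tag{1.1}$$

Here $\alpha$ is the smoothness of $g$, $d_x$ is the dimension of $X^*$, and $\beta$ and $d$ are the smoothness and dimension of the density of the always observed pair $(Y,W)$. The bound is uniform over all measurable selection probabilities for which the response rate given $X^*$ is bounded below. We prove that $\epsilon_n$ is the minimax pointwise rate for all $\alpha,\beta>0$. It is also the minimax $L^2$ rate in a wide range of cases, including a binary outcome with a continuous instrument, as in both applications of BH.

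Third, we show that our assumptions cannot simply be dropped. Without conditional independence, every estimator converges arbitrarily slowly at some law with a complete instrument and infinitely smooth $g$ and $\varphi$. Theorem 3.1 of BH therefore does not hold in the generality stated. Without smoothness of the law of $(Y,W)$, no estimator is uniformly consistent, even under the primitive conditions of BH.

Our results relate to the literature on instruments for nonresponse, also called shadow variables. D'Haultfœuille (2010) and Breunig, Mammen and Simoni (2018) work under completeness, and Miao and Tchetgen Tchetgen (2018) treat missing covariates. Li, Miao and Tchetgen Tchetgen (2023) characterize identification of mean functionals without completeness, and Chen, Simchi-Levi and Xiong (2026) derive sharp bounds for means. Zuo and Yang (2026) identify conditional effects when missingness of the covariates does not depend on the outcome. Closest in spirit are Tang, Little and Raghunathan (2003) and Zhao and Shao (2015), who eliminate an unspecified selection probability in parametric regression models, and Evans and Didelez (2015), who use conditional independence to obtain generic identification under selection in discrete models.

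Our methods draw on functional estimation. Inverse density weights are familiar from Robins, Hernán and Brumback (2000). The bias correction follows the ideas of higher-order expansion (Birgé and Massart, 1995; Robins et al., 2008) and of undersmoothing on separate subsamples (Newey and Robins, 2018). Rates of the form (1.1) arise for conditional treatment effects in Kennedy et al. (2024); see Liu and Neykov (2026) for global losses. The lower bound uses random sign mixtures as in Robins et al. (2009), and clusters of nearby observations as in Shen et al. (2020).

Section 2 treats identification. Section 3 presents the estimator, its rate and the lower bounds, and Section 4 concludes. Appendix A contains the proofs and Appendix B the auxiliary lemmas.

## 2 Nonparametric Identification

Subsection 2.1 states the assumptions. Subsection 2.2 derives the identified set and two explicit formulas for $g$.

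### 2.1 Setup and Main Assumptions

We observe $(D,Y,X,W)$, where $D$ is a binary response indicator and $X=DX^*$. All variables are Euclidean, $Y$ is scalar, and $\mathbb E|Y|<\infty$. Write $\varphi(y,x)=\mathbb P(D=1|Y=y,X^*=x)$.

**Assumption 1 (Exclusion).** $\mathbb P(D=1|Y,X^*,W)=\varphi(Y,X^*)$.

This is Assumption 1 of BH. Next, let $\mathcal A$ be a known measurable subset of the range $\mathcal W$ of the instrument.

**Assumption 2 (Conditional independence on $\mathcal A$).** Almost surely on $\{W\in\mathcal A\}$, the law of $Y$ given $(X^*,W)$ equals the law of $Y$ given $W$.

For $\mathcal A=\emptyset$ nothing is assumed. For $\mathcal A=\mathcal W$ we obtain the condition $f_{X^*|YW}=f_{X^*|W}$ of Proposition 2.1 in BH. In between, the dependence of $Y$ and $X^*$ is unrestricted outside a subpopulation.

**Assumption 3 (Common support).** The law of $Y$ given $(X^*,W)$ has a density with respect to a probability measure $\mu_Y$, and $f_{Y|W}(\cdot|w)>0$ for $w\in\mathcal A$.

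A condition of this kind is implicit in the proof of Proposition 2.1 in BH, which compares any two outcome values at the same $w$. It excludes the useless instrument $W=Y$, for which Assumptions 1 and 2 always hold.

### 2.2 Identification without Partial Completeness

Let $\mathcal B$ be any class of measurable functions of $(y,x)$ with values in $(0,1]$. It represents whatever is known about the selection probability. Let $\mathcal R$ be the set of ratios $r=\varphi(Y,X^*)/\phi(Y,X^*)$, with $\phi\in\mathcal B$, such that

$$\mathbb E[r|Y,W]=1\qquad\text{and}\qquad r=\mathbb E[r|X^*,W]\ \text{ on }\{W\in\mathcal A\}.\tag{2.1}$$

**Theorem 2.1.** *In the model defined by Assumptions 1 and 2 and $\varphi\in\mathcal B$, the identified set of $g$ is*

$$\Big\{x\mapsto g(x)+\frac{\operatorname{Cov}(Y,r|X^*=x)}{\mathbb E[r|X^*=x]}:\ r\in\mathcal R\Big\}.$$

*In particular, $g$ is identified if and only if $\operatorname{Cov}(Y,r|X^*)=0$ for all $r\in\mathcal R$.*

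Partial completeness, as used in the proof of BH, says that every ratio satisfying the first equation in (2.1) is a function of $X^*$ alone. The covariance then vanishes, so their identification theorem is a special case with $\mathcal A=\emptyset$. A related covariance criterion, for the validity of a given complete-case weight, appears in Mathur et al. (2026, Theorem 1).

The second equation in (2.1) is information that BH do not use, and it is often enough by itself. Define

$$\rho_0(y,w)=\frac1{f_{Y|W}(y|w)},\qquad \rho_1(y,w)=\frac{\mathbb E[Y|W=w]}{f_{Y|W}(y|w)}.$$

Both functions depend only on the law of $(Y,W)$.

**Theorem 2.2.** *Let Assumptions 1–3 hold.*

*(i) If $\mathcal A=\mathcal W$ and $\mathbb P(D=1|X^*)>0$ almost surely, then $g$ is identified by*

$$g(x)=\frac{\mathbb E[\rho_1(Y,W)|D=1,X^*=x]}{\mathbb E[\rho_0(Y,W)|D=1,X^*=x]}.\tag{2.2}$$

*(ii) Suppose that $\varphi(Y,X^*)>0$ and $\mathbb P(W\in\mathcal A|X^*)>0$ almost surely. Let $\mu_X$ be a $\sigma$-finite measure equivalent to the law of $X^*$ given $D=1$. The observable measure $C\mapsto\mathbb E[D\,\mathbb 1_{\mathcal A}(W)\rho_0(Y,W)\mathbb 1_C(Y,X)]$ has the $\mu_Y\otimes\mu_X$-density*

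$$q(y,x)=\varphi(y,x)\,c(x),\qquad c(x)=\mathbb P(W\in\mathcal A|X^*=x)f_{X^*}(x),\tag{2.3}$$

*and $g$ is identified by*

$$g(x)=\frac{\mathbb E[Y/q(Y,x)|D=1,X^*=x]}{\mathbb E[1/q(Y,x)|D=1,X^*=x]}.\tag{2.4}$$

Part (i) covers deterministic rules such as $D=\mathbb 1\{Y\ge\tau(X^*)\}$ with an unknown threshold function $\tau$, which Assumption 3 of BH excludes. In part (ii), the normalized version of $1/q$ is the fractional probability weight of BH. The following example shows that the theorem applies where partial completeness fails.

**Example 2.1.** Let $W$ be binary, $X^*$ continuous and $Y$ nondegenerate. Let Assumptions 1–3 hold with $\mathcal A=\mathcal W$, let $0<\varphi\le1/2$, and let $\mathcal B$ be unrestricted. There is a nonzero function $t$ with $|t|\le1/2$ and $\mathbb E[t(X^*)|W]=0$.

For strictly increasing $s$ with $|s|\le1$, the ratio $r=1+s(Y)t(X^*)$ satisfies the first equation in (2.1), but $\operatorname{Cov}(Y,r|X^*)\neq0$. Thus the moment equation $\mathbb E[D/\phi(Y,X)|Y,W]=1$, on which the estimator of BH rests, does not determine $g$. Formula (2.2) does. The ratio $r=1+t(X^*)$ satisfies both equations in (2.1), so $\varphi$ and the law of $X^*$ remain unidentified.

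## 3 The Weighted Series Estimator and its Asymptotic Properties

Subsection 3.1 defines the estimator. Subsection 3.2 bounds its risk, and Subsection 3.3 gives the lower bounds.

From now on $X^*\in[0,1]^{d_x}$. The range $\mathcal Y$ of $Y$ is $[0,1]$ or $\{0,1\}$, and $\mathcal W$ is $[0,1]^{d_w}$ or $\{0,1\}$. Densities are taken with respect to uniform probability measures, denoted by $\mu$. Let $f$ be the density of $Z=(Y,W)$, and let $d\ge1$ be the number of continuous coordinates of $Z$. As in BH, $\|\cdot\|_{\infty,\alpha}$ is the Hölder norm of order $\alpha$. It is taken in the continuous coordinates and maximized over the binary ones.

**Assumption 4.** We observe $n$ i.i.d. copies of $(D,Y,X,W)$. For given $\alpha,\beta>0$ and $L\ge4$:

(i) $\|g\|_{\infty,\alpha}\le L$ and $1/L\le f_{X^*}\le L$;

(ii) $\|f\|_{\infty,\beta}\le L$ and $f\ge1/L$;

(iii) $\mathbb P(D=1|X^*)\ge1/L$.

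Let $\mathcal P$ be the class of laws satisfying Assumptions 1, 2 and 4 with $\mathcal A=\mathcal W$. These laws also satisfy Assumption 3. No smoothness is imposed on $\varphi$, and $(X^*,W)$ need not have a joint density. The symbol $\lesssim$ denotes inequality for large $n$, up to a constant depending only on $L$, the smoothness indices and the dimensions.

### 3.1 Estimation

For $l=0,1$ put $\mathsf M_l\phi(y,w)=\int t^l\phi(t,w)\,\mu_Y(dt)$, so that $\rho_l=\mathsf M_lf/f$. The weights in (2.2) are averaged over many observations. We therefore estimate them with small bias and tolerate a large pointwise variance.

Split the sample into a fixed number of blocks of equal size $n'\asymp n$. *Every occurrence of an estimator in the formulas below is computed from its own blocks.* Only pilot estimators, marked by a bar, are shared. A sum over $i$ runs over one block.

For $k\ge1$, cut each continuous coordinate of $Z$ into $\lceil k^{1/d}\rceil$ equal intervals and each binary coordinate into its two points. Let $\Pi_k(z,z')$ be the kernel of the $L^2(\mu)$ projection onto functions that are polynomials of degree at most $\lceil\beta\rceil$ on each cell. Define

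$$\widehat f_k(z)=\frac1{n'}\sum_i\Pi_k(z,Z_i),\qquad \bar f=\max\big(\widehat f_{n^{1/4}},\,1/L\big).$$

Let $\nu=\min(1,\beta/d)/5$. We estimate $1/f$ by $R=R_{\lceil1/\nu\rceil}$, where

$$R_0=1/\bar f,\qquad R_j=R_0+(1-R_0\widehat f_n)R_{j-1}.\tag{3.1}$$

The estimated weights are

$$\widehat\rho_l=R\,\mathsf M_l\widehat f_n+R\,\big(\mathsf M_l\widehat f_k-R\,\widehat f_k\,\mathsf M_l\widehat f_n\big).\tag{3.2}$$

The second summand is a Newton step for the equation $\rho_lf=\mathsf M_lf$. It is linear in the estimators of resolution $k$, which allows $k$ to exceed $n$.

Finally, cut $[0,1]^{d_x}$ into $K$ congruent cubes. Let $p^K$ collect the monomials of degree at most $\lceil\alpha\rceil$, rescaled to each cube and set to zero outside it. The estimator is

$$\widehat g(x)=\Big[p^K(x)'\Big(\sum_iD_i\,\widehat\rho_0(Z_i)\,p^K(X_i)p^K(X_i)'\Big)^{-}\sum_iD_i\,\widehat\rho_1(Z_i)\,p^K(X_i)\Big]_0^1,\tag{3.3}$$

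where $(\cdot)^-$ is the Moore–Penrose inverse and $[\cdot]_0^1$ truncates to $[0,1]$. The selection probability is never estimated.

### 3.2 Rate of Convergence

**Theorem 3.1.** *Let $K=\lceil\epsilon_n^{-1/\alpha}\rceil^{d_x}$ and $k=\epsilon_n^{-d/\beta}$, with $\epsilon_n$ as in (1.1). Then*

$$\sup_{P\in\mathcal P}\ \sup_x\ \mathbb E|\widehat g(x)-g(x)|^2\lesssim\epsilon_n^2.$$

Integration gives the same bound for the $L^2$ risk. The rate $\epsilon_n^2$ equals the complete-data rate $n^{-2\alpha/(2\alpha+d_x)}$ exactly when

$$\frac\beta d\ge\frac{\alpha}{2\alpha+d_x}.\tag{3.4}$$

For a binary outcome and a scalar instrument, or a continuous outcome and a binary instrument, $\beta=1/2$ suffices for every $\alpha$ and $d_x$.

We next let $\mathcal A$ be a proper subset of $\mathcal W$. Formula (2.4) then involves $\varphi$ through $q$, and we impose smoothness on $q$. Let $V=(Y,X^*)$ have $d_v$ continuous coordinates.

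**Assumption 5.** $V$ has a density bounded by $L$. The function $q$ in (2.3), with $\mu_X$ uniform, satisfies $q\ge1/L$ and $\|q\|_{\infty,\gamma}\le L$ for some $\gamma>0$.

Use projection kernels of degree $\lceil\gamma\rceil$ on the range of $V$, take $k=n$ in (3.2), and put

$$\widehat q(v)=\frac1{n'}\sum_iD_i\,\mathbb 1_{\mathcal A}(W_i)\,\widehat\rho_0(Z_i)\,\Pi_n(v,V_i).$$

The pilot $\bar q$ is the same expression with $\mathsf M_0\bar f/\bar f$ and $\Pi_{n^{1/4}}$ in place of $\widehat\rho_0$ and $\Pi_n$, truncated below at $1/L$. Let $\widetilde R$ result from (3.1) with $(\bar q,\widehat q)$ in place of $(\bar f,\widehat f_n)$ and with $\nu=\min(1,\beta/d,\gamma/d_v)/5$. Define $\widetilde g$ by (3.3) with $Y_i^l\widetilde R(V_i)$ in place of $\widehat\rho_l(Z_i)$.

**Theorem 3.2.** *Let Assumptions 1–5 hold and let $K\asymp n^{d_x/(2\alpha+d_x)}$. Then*

$$\sup_x\ \mathbb E|\widetilde g(x)-g(x)|^2\lesssim n^{-2\alpha/(2\alpha+d_x)}+n^{-2\beta/d}+n^{-2\gamma/d_v}.$$

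Conditional independence in a subpopulation thus yields the complete-data rate if (3.4) holds and $\gamma/d_v\ge\alpha/(2\alpha+d_x)$. The latter threshold is always below the value $1/2$ that BH impose on the smoothness of $\varphi$ relative to its dimension.

### 3.3 Lower Bounds

The infima below run over all estimators, and $\|\cdot\|_2$ is the norm of $L^2([0,1]^{d_x})$.

**Theorem 3.3.** *(i) For all $\alpha,\beta>0$,*

$$\inf_{\check g}\ \sup_{P\in\mathcal P}\ \sup_x\ \mathbb E|\check g(x)-g(x)|^2\gtrsim\epsilon_n^2.$$

*(ii) The bound*

$$\inf_{\check g}\ \sup_{P\in\mathcal P}\ \mathbb E\|\check g-g\|_2^2\gtrsim\epsilon_n^2$$

*holds in each of the following cases: (a) condition (3.4) holds; (b) $W$ is continuous and $Y$ is binary; (c) $W$ is continuous and $\alpha\ge d_x/(2d_w)$.*

Hence (3.4) is necessary and sufficient for the complete-data pointwise rate. In cases (b) and (c) the same is true in $L^2$. Outside cases (a)–(c) we do not know whether $\epsilon_n$ is optimal in $L^2$.

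The last result examines conditional independence and Assumption 4(ii). Neither appears in Theorem 3.1 of BH.

**Proposition 3.4.** *Let $d_x=1$.*

*(i) For every positive sequence $a_n\to0$ and every sequence of estimators $\check g_n$, there is a law under which $\|\check g_n-g\|_2$ is not $O_p(a_n)$, although:*

- *Assumption 1 holds, and $\mathbb E[\phi(Y,X^*)|Y,W]=0$ implies $\phi(Y,X^*)=0$ for all integrable $\phi$;*
- *$g$ and $\varphi$ are infinitely differentiable, and $4/9\le\varphi\le4/7$;*
- *$(Y,X^*)$ given $D=1$ is uniform on $[0,1]^2$.*

*(ii) Let $Y$ be binary, $\mathcal W=[0,1]$ and $L$ large enough. Replace Assumption 4(ii) in the definition of $\mathcal P$ by $1/2\le f\le3/2$. Then the minimax $L^2$ risk is bounded away from zero, even if $\varphi$ is known to be one of two smooth, positive, multiplicatively separable functions.*

The laws in part (i) satisfy Assumptions 1–4 of BH with a spline basis. In particular, their auxiliary function $h(x,\phi)=\int_0^1\phi(y,x)^{-1}dy$ is as smooth as $\phi$. So their Theorem 3.1 needs further assumptions. The gap lies in the bound for the term $I$ of their proof, where the maximal inequality controls the centered empirical process but not its mean.

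Part (i) combines a slow-rate argument in the style of Devroye (1982) with the closeness of complete and incomplete laws noted by Canay, Santos and Shaikh (2013). Part (ii) is in the spirit of Robins and Ritov (1997).

## 4 Conclusion

Conditional independence of outcome and covariates given the instrument entered earlier work as a device for verifying partial completeness. Used directly, it identifies the regression function without any restriction on the form of selection. It also removes the inverse problem: the minimax rate is determined by the smoothness of $g$ and of the density of the always observed variables. The assumption is substantive, but both identification and the complete-data rate remain available when it holds only in a subpopulation. We have not treated confidence bands or data-driven tuning.

## A Appendix

**Proof of Theorem 2.1.** Let $P$ be the law of $(Y,X^*,W)$. Under Assumption 1, the observed law determines, and is determined by, the measure $\varphi\,dP$ and the law of $(Y,W)$. Hence a pair $(\widetilde P,\phi)$ with $\phi\in\mathcal B$ generates the same observed law if and only if $d\widetilde P=r\,dP$ with $r=\varphi/\phi$ and $\mathbb E[r|Y,W]=1$. Such a $\widetilde P$ is a probability measure equivalent to $P$.

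By Bayes' formula, the law of $Y$ given $(X^*,W)$ under $\widetilde P$ has density $r/\mathbb E[r|X^*,W]$ with respect to its counterpart under $P$. On $\{W\in\mathcal A\}$ that counterpart is the law of $Y$ given $W$, which is the same under $P$ and $\widetilde P$. So $\widetilde P$ satisfies Assumption 2 if and only if the second equation in (2.1) holds. The regression function under $\widetilde P$ is $\mathbb E[Yr|X^*]/\mathbb E[r|X^*]$, which is the stated expression. $\square$

**Proof of Theorem 2.2.** Let $\psi\ge0$ be measurable. By Assumptions 1–3, on $\{W\in\mathcal A\}$,

$$\mathbb E[D\rho_0(Y,W)\psi(Y,X^*)|X^*,W]=\int\varphi(y,X^*)\psi(y,X^*)\,\mu_Y(dy),\tag{A.1}$$

because $\rho_0$ cancels the conditional density of $Y$.

(i) Put $\bar\varphi(x)=\int\varphi(y,x)\mu_Y(dy)$. Assumption 2 gives $\mathbb E[\mathbb E[Y|W]|X^*]=g(X^*)$. Taking $\psi=1$ in (A.1), we obtain

$$\mathbb E[D\rho_0(Y,W)|X^*]=\bar\varphi(X^*),\qquad \mathbb E[D\rho_1(Y,W)|X^*]=\bar\varphi(X^*)g(X^*).\tag{A.2}$$

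Since $\mathbb P(D=1|X^*)>0$ implies $\bar\varphi(X^*)>0$, formula (2.2) follows.

(ii) Since $\varphi>0$, the measure $\mu_X$ is equivalent to the law of $X^*$. Multiplying (A.1) by $\mathbb 1_{\mathcal A}(W)$ and taking expectations gives (2.3). By Assumption 3, the law of $(Y,X^*)$ is dominated by $\mu_Y\otimes\mu_X$, so $q(Y,X^*)$ is well defined and positive almost surely. Then

$$\mathbb E[DY^l/q(Y,X^*)|X^*]=\mathbb E[Y^l|X^*]/c(X^*),\qquad l=0,1,\tag{A.3}$$

which gives (2.4). $\square$

**Additional notation.** For a random function $S$ put

$$N_1(S)=\sup_z\mathbb ES(z)^2,\qquad N_2(S)=\sup_z\int|\operatorname{Cov}(S(z),S(z'))|\,\mu(dz'),\qquad N(S)=N_1(S)+nN_2(S).$$

The cells of resolution $k$ have measure of order $1/k$. Rescaling an orthonormal polynomial basis to each cell, and using Taylor's formula, gives

$$|\Pi_k(z,z')|\lesssim k\,\mathbb 1\{z,z'\text{ lie in the same cell}\},\qquad\|f_k-f\|_\infty\lesssim k^{-\beta/d},\tag{A.4}$$

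where $f_k=\mathbb E\widehat f_k$ is the projection of $f$. The analogous bounds hold on the range of $V$.

**Proof of Theorem 3.1.** By Lemma B.2 and (A.4), $\|\bar f-f\|_\infty\lesssim n^{-\nu}$ with probability at least $1-1/n$. The loss is at most one, so the complementary event contributes at most $1/n$. We condition on a pilot satisfying this bound.

Lemmas B.2 and B.3 give $N(R)\lesssim1$ and $\|1-f\,\mathbb ER\|_\infty\lesssim e_n$, where $e_n=n^{-\beta/d}+n^{-1}$. All factors in (3.2) are independent, and each product contains at most one factor of resolution $k$. By Lemmas B.1 and B.2,

$$N(\widehat\rho_l)\lesssim1+k/n.\tag{A.5}$$

Put $r=\mathbb ER$ and $s=r\,\mathsf M_lf_n$. Both functions are bounded, and $\|s-\rho_l\|_\infty\lesssim e_n$. By independence, $\mathbb E\widehat\rho_l=s+r(\mathsf M_lf_k-sf_k)$. Since $\mathsf M_lf=\rho_lf$,

$$\mathbb E\widehat\rho_l-\rho_l=(s-\rho_l)(1-rf)+r\,\mathsf M_l(f_k-f)-rs\,(f_k-f).$$

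For $1\le k\le n^2$ it follows that

$$\|\mathbb E\widehat\rho_l-\rho_l\|_\infty\lesssim e_n^2+k^{-\beta/d}\lesssim k^{-\beta/d}+n^{-1}.\tag{A.6}$$

Our choice of $k$ lies in this range, because $\epsilon_n\ge n^{-2\beta/d}$.

Since $f_{Y|W}\le L^2$, Assumption 4(iii) gives $L^{-3}\le\bar\varphi\le1$. By (A.2), Lemma B.4 applies and yields

$$\sup_x\mathbb E|\widehat g(x)-g(x)|^2\lesssim K^{-2\alpha/d_x}+k^{-2\beta/d}+\frac Kn+\frac{Kk}{n^2}.$$

The first two terms are $O(\epsilon_n^2)$ by the choice of $K$ and $k$. The last two are $O(\epsilon_n^2)$ because $\epsilon_n^{2+d_x/\alpha}\ge n^{-1}$ and $\epsilon_n^{2+d_x/\alpha+d/\beta}\ge n^{-2}$. $\square$

**Proof of Theorem 3.2.** Condition on a pilot $\bar f$ as in the previous proof. Then $\|\mathsf M_0\bar f/\bar f-\rho_0\|_\infty\lesssim n^{-\nu}$. By (2.3), the function $v\mapsto\mathbb E[D\mathbb 1_{\mathcal A}(W)\rho_0(Z)\Pi_k(v,V)]$ is the projection of $q$, and by (A.4) we have $\mathbb E|\Pi_k(v,V)|\lesssim1$. Lemma B.2 therefore gives $\|\bar q-q\|_\infty\lesssim n^{-\nu}$ with probability at least $1-1/n$. We condition on such a $\bar q$ as well.

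The bounds (A.5) and (A.6) do not use Assumption 2. With $k=n$, they and Lemma B.2 give $N(\widehat q)\lesssim1$ and

$$\|\mathbb E\widehat q-q\|_\infty\lesssim e_n':=n^{-\beta/d}+n^{-\gamma/d_v}+n^{-1}.$$

By Lemma B.3, $N(\widetilde R)\lesssim1$ and $\|\mathbb E\widetilde R-1/q\|_\infty\lesssim e_n'$. Moreover $1/L\le q\le c\le L$. By (A.3), Lemma B.4 applies with $V$ in place of $Z$ and with the weights $y^l/q$. This proves the claim. $\square$

**Proof of Theorem 3.3.** We use the lemmas of Le Cam and Assouad (Tsybakov, 2009, Chapter 2) in the following form. Let $g_\sigma=g_0+\sum_{j\le J}\sigma_jG_j$ for $\sigma\in\{-1,1\}^J$, where the $G_j$ have disjoint supports. Let $Q_\sigma$ be a mixture of sample laws that all have regression function $g_\sigma$. Suppose that $Q_\sigma$ and $Q_{\sigma'}$ are within $1/2$ in total variation whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then every estimator has maximal $L^2$ risk at least $\sum_j\|G_j\|_2^2/4$ and maximal pointwise risk at least $\|G_1\|_\infty^2/4$. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ suffices.

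**Step 1: Coordinates.** For a point $x$ of a unit cube, call $\operatorname{sgn}(2x_1-1)$ its sign and $x^\circ=(|2x_1-1|,x_2,\dots)$ its fold. A random point is uniform if and only if its fold is uniform and its sign is fair and independent of the fold. Let $(T,X^\circ)$ and $(S,W^\circ)$ be the signs and folds of $X^*$ and $W$. If $W$ is binary, then $W^\circ=1$.

Let $\delta=\delta_n\to0$ and $h=\delta^{1/\alpha}$. Take disjoint cubes $E_1,\dots,E_J\subset[1/2,1]^{d_x}$ of side $h$. For part (i) take $J=1$. For part (ii) take $J\asymp h^{-d_x}$ with a small constant. Let $\psi_j$ be a fixed smooth bump with supremum norm one, rescaled to have support in the interior of $E_j$. Put $\Psi_\sigma=c_0\delta\sum_j\sigma_j\psi_j$, where $c_0>0$ is a small constant.

If $W$ is continuous, take cubes $F_1,\dots,F_J\subset[1/2,1]^{d_w}$ of side $\ell=h^{d_x/d_w}$, at mutual distance at least $\ell$ in the maximum norm. They have the same volume as the $E_j$. Every Borel probability measure on a Euclidean space is a Borel image of every atomless one. Applying this to each $E_j$ and to the complement of their union, we obtain a Borel map $\Lambda:[0,1]^{d_x}\to[0,1]^{d_w}$ that carries the uniform law to the uniform law and satisfies $\Lambda(E_j)\subset F_j$. If $W$ is binary, put $\Lambda\equiv1$ and $F_j=\{1\}$.

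**Step 2: A random perturbation.** Let $1/b$ be a large even integer. Let $\phi$ be smooth and even, with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and zero outside $(-1,1)$. Write $\phi_a(y)=\phi(y/b-a)$.

For continuous $Y$ and $a=0,\dots,1/b$, put

$$\chi_a=\phi_a-c_a\phi_{a+2\iota}-c_a'\phi_{a+4\iota},$$

where $\iota=1$ if $ab\le1/2$ and $\iota=-1$ otherwise. Choose $c_a,c_a'$ so that $\int_0^1\chi_a(y)dy=\int_0^1y\chi_a(y)dy=0$. After rescaling, these equations prescribe values in $[-1,1]$ for $c_a+c_a'$ and $2c_a+4c_a'$, so the coefficients are bounded. Note that $\chi_a(y)=1$ for $|y/b-a|\le1/2$. For binary $Y$, use the single function $\chi(y)=2y-1$.

Let $(\zeta_m)$ enumerate all products of one such function of $y$ with $\prod_i\phi_{a_i}(w_i)$, where the $a_i$ are integers with $a_ib\in[1/2,1]$. For binary $W$, omit the second factor. These functions have the following properties.

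- Each $\zeta_m$ is bounded by a constant and has support of measure $O(b^d)$. Its derivatives of order $j$ are $O(b^{-j})$. Boundedly many $\zeta_m$ are nonzero at any point.
- $\bar v:=\sum_m\zeta_m^2\ge1$ on each $\mathcal Y\times F_j$.
- $\mathsf M_0\zeta_m=0$. Further, $\mathsf M_1\zeta_m=0$ for continuous $Y$, and $\mathsf M_1\zeta_m=(y-1/2)\zeta_m$ for binary $Y$.

For signs $\eta=(\eta_m)$ and a small constant $\kappa\in(0,1/4]$, put

$$\xi=\sum_m\eta_m\zeta_m,\qquad u_0(y,w)=\kappa w_1(2y-1),\qquad u=u_0+\delta\xi.$$

Choose $b$ with $C_1\delta\le b^\beta\le2C_1\delta$, where $C_1$ is a large constant.

**Step 3: The laws.** Evaluate all functions of $(y,w)$ at $(y,\Lambda(x^\circ))$. For $x^\circ\in\bigcup_jE_j$ we have $\mathsf M_1u_0\ge\kappa/12$, and we put

$$\theta=\Psi_\sigma/\mathsf M_1u,\qquad\theta_0=\Psi_\sigma/\mathsf M_1u_0.$$

Elsewhere put $\theta=\theta_0=0$. Both are functions of $x^\circ$ alone, with $|\theta_0|\le12c_0\delta/\kappa$ and $\theta=\theta_0+O(\delta^2)$.

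Let $X^*$ be uniform, let $W^\circ=\Lambda(X^\circ)$, and let $\mathbb P(S=s|X^*)=(1+sT\theta)/2$. Given $(X^*,W)$, let $Y$ have density $1+Su(y,W^\circ)$. This density depends only on $W$, so Assumption 2 holds with $\mathcal A=\mathcal W$.

Averaging over $T$ shows that $S$ is fair and independent of $X^\circ$. Hence $W$ is uniform, and

$$f(y,w)=1+\kappa(2w_1-1)(2y-1)+\delta\operatorname{sgn}(2w_1-1)\,\xi(y,w^\circ).$$

Also $\mathbb E[Y|X^*]=1/2+T\theta\,\mathsf M_1u$, so the regression function is

$$g_\sigma(x)=1/2+\operatorname{sgn}(2x_1-1)\Psi_\sigma(x^\circ),$$

which does not depend on $\eta$. The perturbations vanish near the hyperplanes where the signs jump. Thus Assumptions 4(i) and 4(ii) hold for small $\kappa,c_0$ and large $C_1$. Drawing $D$ with any probability $\varphi(Y,X^*)\in[1/4,3/4]$ gives a law in $\mathcal P$.

If the divergence between neighbors is at most $1/2$, we obtain a risk bound of order $\delta^2$ in both parts of the theorem. It remains to achieve this with $\delta\asymp\epsilon_n$.

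**Step 4: The case where (3.4) holds.** Replace $\xi$ by zero and take $\varphi=1/2$. Flipping $\sigma_j$ changes only the law of $S$ given $X^*$. It does so by $O(\delta)$, and only on $\{X^\circ\in E_j\}$. The divergence between the sample laws is therefore $O(n\delta^2h^{d_x})$. It is at most $1/2$ if $\delta$ is a small multiple of $n^{-1/(2+d_x/\alpha)}=\epsilon_n$.

From now on let (3.4) fail, that is, $d/\beta>2+d_x/\alpha$. Put $\delta=c_1\epsilon_n$ with a small constant $c_1$. Then $nb^d\to0$. In cases (b) and (c) of part (ii) we also have $d_w/\beta>d_x/\alpha$. This is immediate for binary $Y$, where $d=d_w$. For continuous $Y$ it follows from

$$\frac{d_w}\beta>\frac{d_w}{1+d_w}\Big(2+\frac{d_x}\alpha\Big)\ge\frac{d_x}\alpha.$$

Consequently $b/\ell\to0$ in these cases. So in both parts of the theorem, the support of each $\zeta_m$ meets at most one of the sets $\mathcal Y\times F_j$.

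**Step 5: A selection probability that hides $\sigma$.** Let $\mathbb E_\eta$ average over independent fair signs $\eta_m$. For $t=\pm1$ define

$$u_t=\frac{u+t\theta}{1+t\theta u},\qquad\lambda_t=\frac{u_0-\mathbb E_\eta u_t}{\mathbb E_\eta[\xi u_t]},$$

with $\lambda_t=0$ if $x^\circ\notin\bigcup_jE_j$. Uniformly in all arguments,

$$u_t=u_0+\delta\xi+t\theta_0(1-u_0^2)+O(\delta^2).$$

Since $\mathbb E_\eta\xi=0$ and $\mathbb E_\eta\xi^2=\bar v\ge1$ on $\bigcup_jE_j$, we have there

$$\lambda_t=-\frac{t\theta_0(1-u_0^2)}{\delta\bar v}+O(\delta).\tag{A.7}$$

For small $c_0$ this gives $|\lambda_t\xi|\le1/4$. For a point $x$ with sign $t$, define

$$\varphi(y,x)=\frac{1+\lambda_t\xi}{2(1+t\theta u)}.$$

This is a function of $(y,x)$ alone, and it lies in $[1/4,3/4]$ for large $n$.

Call $\Xi=(Y,X^\circ)$ the *position* of an observation and $(S,D,DT)$ its *mark*. The observed data are a function of position and mark, so it suffices to bound the divergence when both are revealed.

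The joint density of $(\Xi,S,T)$ is $\frac14(1+st\theta)(1+su)$, which sums to one over $s$ and $t$. Hence $\Xi$ is uniform for every $(\sigma,\eta)$. Using $(1+st\theta)(1+su)=(1+t\theta u)(1+su_t)$, we find

$$\mathbb P(S=s,D=1,T=t|\Xi)=\tfrac18(1+\lambda_t\xi)(1+su_t),\qquad\mathbb P(S=s|\Xi)=\tfrac12(1+su).\tag{A.8}$$

These equations determine, linearly, the probabilities of the six possible marks. All six are bounded below by a positive constant, since $\varphi\in[1/4,3/4]$ and $|u|,|\theta|\le1/2$. We record three further facts.

(F1) The mark probabilities depend on $\eta$ only through the value of $\xi$ at the position. For $\theta$, this follows from the formulas for $\mathsf M_1\zeta_m$ in Step 2.

(F2) By the definition of $\lambda_t$, the $\eta$-averages of the two expressions in (A.8) are $\frac18(1+su_0)$ and $\frac12(1+su_0)$. They do not depend on $\sigma$.

(F3) Flip $\sigma_j$, and also flip every $\eta_m$ for which the support of $\zeta_m$ meets $\mathcal Y\times F_j$. Then every mark probability changes by $O(\delta)$.

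To see (F3), note that $u$ and $u_t$ stay within $O(\delta)$ of $u_0$, so only $\lambda_t\xi$ matters. On $E_j$, both $\theta_0$ and $\xi$ change sign, and (A.7) shows that $\lambda_t\xi$ changes by $O(\delta)$. On the other cubes, $\lambda_t$ and $\xi$ are unchanged, by the last sentence of Step 4. Outside the cubes, $\lambda_t=0$.

**Step 6: The divergence.** Let $Q_\sigma$ be the $\eta$-mixture of the laws of $n$ positions and marks. Let $\sigma'$ differ from $\sigma$ only in coordinate $j$. Join two observations by an edge if some $\zeta_m$ is nonzero at both of their points $(Y_i,W_i^\circ)$.

The positions are independent of $\eta$, and their law does not depend on $\sigma$. By (F1), given the positions, the marks in different connected components are independent. So the divergence between $Q_\sigma$ and $Q_{\sigma'}$ is the expected sum of the divergences of the components.

A component contributes zero if none of its members has $X_i^\circ\in E_j$. By (F2), a singleton also contributes zero. Any other component $\mathcal C$ contributes $O(|\mathcal C|\delta^2)$. Indeed, the flip in (F3) preserves the law of $\eta$, so by joint convexity it suffices to compare the product laws for fixed $\eta$ and its flip. Each factor contributes $O(\delta^2)$, because the mark probabilities are bounded below and differ by $O(\delta)$.

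For such a component, $|\mathcal C|\le2(|\mathcal C|-1)$. Further, $|\mathcal C|-1$ is at most the number of self-avoiding paths in $\mathcal C$ of positive length that start at an observation with $X_i^\circ\in E_j$. Since $(Y,W^\circ)$ is uniform, a new observation is joined to a given one with probability at most $Cb^d$. The expected number of such paths of length $l$ is thus at most $nh^{d_x}(Cnb^d)^l$. As $nb^d\to0$, the divergence is at most a constant times

$$\delta^2\,nh^{d_x}\sum_{l\ge1}(Cnb^d)^l\lesssim n^2\delta^{2+d_x/\alpha+d/\beta}=c_1^{2+d_x/\alpha+d/\beta}.$$

For small $c_1$ the divergence is below $1/2$, which completes the proof. $\square$

**Proof of Proposition 3.4.** (i) Let $I_j=(2^{-j},2^{1-j}]$ for $j\ge1$. Let $\psi_j\ne0$ be smooth, supported in the interior of $I_j$, with integral zero and with all derivatives of order $0,\dots,j$ bounded by $2^{-j-2}$. For an infinite sign sequence $\sigma$, the function $s=\sum_j\sigma_j\psi_j$ is infinitely differentiable and $|s|\le1/8$.

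Let $X^*$ be uniform, let $f_{Y|X^*}(y|x)=1+(2y-1)s(x)$ on $[0,1]$, and let $\varphi=1/(2f_{Y|X^*})$. Then $g_\sigma=1/2+s/6$, $4/9\le\varphi\le4/7$, and the complete cases are uniform.

Choose $n_1<n_2<\dots$ with $ja_{n_j}\le\|\psi_j\|_2/6$. Given $(D,Y,X^*)$ with $X^*\in I_j$, let $W=X^*$ with probability $1/(2n_j)$ and $W=-j$ otherwise. Assumption 1 holds. Completeness holds because $X^*=W$ on $\{W>0\}$, and this event has positive probability given $(Y,X^*)$.

On $\{W=-j,D=1\}$, the pair $(Y,X^*)$ has a constant subdensity that does not depend on $\sigma$. On $\{W=-j,D=0\}$, the same is true of $Y$, because $\int\psi_j=0$. So flipping $\sigma_j$ changes the observed law only on $\{W\in I_j\}$. The two laws of a sample of size $n_j$ are therefore within $1/2$ in total variation, while the two regression functions are at distance at least $2ja_{n_j}$.

It follows that $\pi_j(\sigma)=\mathbb P_\sigma(\|\check g_{n_j}-g_\sigma\|_2\ge ja_{n_j})$ has mean at least $1/4$ under independent fair signs. By the reverse Fatou lemma, some $\sigma$ satisfies $\limsup_j\pi_j(\sigma)\ge1/4$. This proves (i).

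(ii) Let $e=2Y-1$, $t(x)=(2x-1)/8$ and $\tau=\int_0^1t^2$. Consider

$$f_1(x|e)=1+et(x),\quad\varphi_1=\frac12,\qquad f_2(x|e)=f_1(x|e)\frac{1+t(x)}{1+e\tau},\quad\varphi_2=\frac{1+e\tau}{2(1+t(x))}.$$

Both $f_j(\cdot|e)$ are densities, and $f_1\varphi_1=f_2\varphi_2$. If $e$ is fair, the two specifications thus give the same law of $(D,Y,X)$. Their regression functions $g_1,g_2$ are smooth and distinct, since their odds differ by the factor $(1-\tau)/(1+\tau)$.

Let $W$ be uniform and cut $[0,1]$ into $2n^2$ equal intervals. Put $S=\eta_m$ if $W$ lies in the left half of interval $m$, and $S=-\eta_m$ if it lies in the right half. Given $W$, let $e=S$ with probability $3/4$, and independently let $X^*$ have the positive density $\frac32f_j(x|S)-\frac12f_j(x|-S)$. For every $\eta$, the sign $e$ is fair and $X^*$ has density $f_j(\cdot|e)$ given $e$. Moreover $f\in\{1/2,3/2\}$, so the law belongs to the class.

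Now draw the $\eta_m$ as independent fair signs. With probability at least $1/2$, the $W_i$ fall into distinct intervals. Given such $W_i$, the $S_i$ are independent and fair, so the remaining data have the same law for $j=1$ and $j=2$. The two mixtures are thus within $1/2$ in total variation, and the minimax risk is at least $\|g_1-g_2\|_2^2/16$. $\square$

## B Technical Assertions

**Lemma B.1.** *Let $R$ and $S$ be independent random functions. Then*

$$N(RS)\le N(R)N(S),\qquad N(R\pm S)\le2N(R)+2N(S),\qquad N(\mathsf M_lR)\le N(R).$$

*For nonrandom $\tau$ we have $\operatorname{Var}\big(\int\tau R\,d\mu\big)\le n^{-1}N(R)\int\tau^2d\mu$.*

*Proof.* Write $C_R$ for the covariance function of $R$. Independence gives $N_1(RS)\le N_1(R)N_1(S)$ and

$$C_{RS}(z,z')=C_R(z,z')\,\mathbb E[S(z)S(z')]+\mathbb ER(z)\,\mathbb ER(z')\,C_S(z,z').$$

Hence $N_2(RS)\le N_2(R)N_1(S)+N_1(R)N_2(S)$, which gives the first claim. The second follows from $C_{R\pm S}=C_R+C_S$, and the third from Jensen's inequality and Fubini's theorem. For the last claim, insert $2|\tau(z)\tau(z')|\le\tau(z)^2+\tau(z')^2$ into the double integral for the variance. $\square$

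**Lemma B.2.** *Let $(e_i,Z_i,V_i)$ be i.i.d., where $|e_i|\le1$ and each of $Z_i$ and $V_i$ has a density bounded by $L$. Let $S$ be an independent random function with $N(S)\lesssim1$, and put*

$$F(v)=\frac1{n'}\sum_ie_iS(Z_i)\Pi_k(v,V_i).$$

*Then $N(F)\lesssim1+k/n$. If $S$ is nonrandom and $k=n^{1/4}$, then $\|F-\mathbb EF\|_\infty\lesssim n^{-1/5}$ with probability at least $1-1/n$. The case $V_i=Z_i$, $e_i=1$, $S=1$ gives $F=\widehat f_k$.*

*Proof.* Let $F_S=\mathbb E[F|S]$. By Minkowski's inequality and (A.4), $N_1(F_S)\lesssim1$. Therefore

$$\big|\mathbb E\operatorname{Cov}(F(v),F(v')|S)\big|\lesssim n^{-1}\big(\mathbb E|\Pi_k(v,V)\Pi_k(v',V)|+1\big).$$

The right side is $O(k/n)$ at $v=v'$, and its integral over $v'$ is $O(1/n)$. With an independent copy $(Z',V')$ of $(Z,V)$,

$$|\operatorname{Cov}(F_S(v),F_S(v'))|\le\mathbb E\big|C_S(Z,Z')\,\Pi_k(v,V)\,\Pi_k(v',V')\big|.$$

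Integrating first over $v'$, then over $Z'$, and then over $(Z,V)$ gives $N_2(F_S)\lesssim N_2(S)\lesssim1/n$. The law of total covariance yields the first claim.

For the second claim, expand $F$ in the cellwise orthonormal basis. It has $O(k)$ elements, each bounded by $O(\sqrt k)$, and boundedly many are nonzero at any point. By Hoeffding's inequality and a union bound, all coefficients are within $O(\sqrt{k\log n/n})$ of their means with probability at least $1-1/n$. On this event $\|F-\mathbb EF\|_\infty\lesssim k\sqrt{\log n/n}\lesssim n^{-1/5}$. $\square$

**Lemma B.3.** *Let $f$ and $\bar f$ be nonrandom functions bounded below by $1/L$, with $\|\bar f-f\|_\infty\lesssim n^{-\nu}$. Let $F$ satisfy $N(F)\lesssim1$ and $\|\mathbb EF-f\|_\infty\lesssim e_n\lesssim n^{-\nu}$. Let $R$ result from (3.1) with independent copies of $F$ in place of $\widehat f_n$. Then*

$$N(R)\lesssim1\qquad\text{and}\qquad\|1-f\,\mathbb ER\|_\infty\lesssim e_n+n^{-1}.$$

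*Proof.* The number of steps is fixed, so the first claim follows from Lemma B.1. Put $f_*=\mathbb EF$. By independence and induction,

$$1-f_*\,\mathbb ER_j=(1-f_*R_0)^{j+1}.$$

Since $\|1-f_*R_0\|_\infty\lesssim n^{-\nu}$, the right side is $O(1/n)$ at $j=\lceil1/\nu\rceil$. As $\mathbb ER$ is bounded, replacing $f_*$ by $f$ adds $O(e_n)$. $\square$

**Lemma B.4.** *Let Assumption 4(i) hold. Let $Z$ be any vector that is observed when $D=1$ and has a density bounded by $L$. Let $\rho_0,\rho_1$ be bounded functions with*

$$\mathbb E[D\rho_1(Z)|X^*]=g(X^*)\,\mathbb E[D\rho_0(Z)|X^*],\qquad1\lesssim\mathbb E[D\rho_0(Z)|X^*]\lesssim1.$$

*If $\widehat\rho_0,\widehat\rho_1$ are independent of the block used in (3.3), then*

$$\sup_x\mathbb E|\widehat g(x)-g(x)|^2\lesssim K^{-2\alpha/d_x}+\max_{l=0,1}\Big\{\|\mathbb E\widehat\rho_l-\rho_l\|_\infty^2+\frac KnN(\widehat\rho_l)\Big\}.$$

*Proof.* The matrix in (3.3) is block diagonal, so we may work on one cube $I$. Let $p$ be its vector of rescaled monomials, which vanishes outside $I$. Put

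$$G=K\,\mathbb E[D\rho_0(Z)p(X^*)p(X^*)'],\qquad H=K\,\mathbb E[D\rho_1(Z)p(X^*)],$$

and let $\widehat G,\widehat H$ be the sample versions with estimated weights. The smallest eigenvalue of $G$ is at least a constant $\lambda>0$. Let $p'\vartheta$ be a Taylor polynomial of $g$ on $I$. Then $\|\vartheta\|\lesssim1$, and both $\sup_I|g-p'\vartheta|$ and $\|H-G\vartheta\|$ are $O(K^{-\alpha/d_x})$.

For $x\in I$ we claim that

$$|\widehat g(x)-g(x)|\lesssim K^{-\alpha/d_x}+\|\widehat G-G\|+\|\widehat H-H\|.\tag{B.1}$$

If $\|\widehat G-G\|\le\lambda/2$, this follows from

$$\widehat G^{-1}\widehat H-\vartheta=\widehat G^{-1}\big\{(\widehat H-H)+(H-G\vartheta)+(G-\widehat G)\vartheta\big\}.$$

Otherwise it holds because the left side of (B.1) is at most one.

Each entry of $\widehat G$ and $\widehat H$ has the form $\frac1{n'}\sum_iD_it(X_i)\widehat\rho_l(Z_i)$ with $|t|\le K\mathbb 1_I$. Thus $\mathbb E|t(X^*)|\le L$ and $\mathbb Et(X^*)^2\le LK$. The bias of the entry is at most $L\|\mathbb E\widehat\rho_l-\rho_l\|_\infty$. Its expected conditional variance given $\widehat\rho_l$ is at most $LKN_1(\widehat\rho_l)/n'$.

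Its conditional mean is $\int\tau\widehat\rho_l\,d\mu$, where $\tau(z)=\mathbb E[Dt(X^*)|Z=z]f_Z(z)$ satisfies $\int\tau^2d\mu\le L^2K$. By Lemma B.1, this conditional mean has variance at most $L^2KN(\widehat\rho_l)/n$. Inserting the three bounds into (B.1) proves the lemma. $\square$
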